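# The Worst-Case Number of Interpolation Points for Reachable Subspaces of Linear Fractional-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many interpolation points guarantee that the projection matrix of interpolatory model reduction spans the reachable subspace. We treat systems $\mathbf C(\sum_i s^{\alpha_i}\mathbf A_i)^{-1}\mathbf B$ of order $n$ with arbitrary fixed real exponents, and the points may lie anywhere on the positive imaginary axis. We show that the answer is $n^{\rho-o(1)}$, where $\rho$ is the dimension of the rational span of the differences of the exponents. Hence, the bound from Descartes' rule of signs has the right exponent, although for $\rho\ge3$ it far exceeds the number of matrix entries. The same exponent governs the number of positive zeros of $\det(\sum_i x^{\alpha_i}\mathbf A_i)$. Our examples are real, and they are stable if the exponents lie in $[0,2)$ and include $0$. They are invisible to dominant subspace reduction at points arbitrarily close to a logarithmic grid of sufficiently large ratio. Furthermore, the construction lowers the bit length in the Mulmuley–Shah bound for parametric shortest paths from $O(\log^3n)$ to $O(\log^2n)$, which is optimal for integer weights.

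## 1. Introduction

We study linear fractional-order systems, that is, structured systems with transfer function

$$\mathbf H(s)=\mathbf C\,\mathcal K(s)^{-1}\mathbf B,\qquad \mathcal K(s)=\sum_{i=1}^l s^{\alpha_i}\mathbf A_i. \tag{1.1}$$

Here, $\mathbf A_i\in\mathbb R^{n\times n}$, $\mathbf B\in\mathbb R^{n\times m}$ and $\mathbf C\in\mathbb R^{p\times n}$, powers are taken on the principal branch, and $\det\mathcal K\not\equiv0$. The structure is given by the set $\mathcal A=\{\alpha_1<\dots<\alpha_l\}\subset\mathbb R$ with $l\geq2$. Its *rational rank* is

$$\rho=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\alpha_2-\alpha_1,\dots,\alpha_l-\alpha_1\}.$$

For instance, the electromagnetic model of Benner, Goyal and Pontes Duff [3] has $\mathcal K(s)=s^2\mathbf I-s^{-1/2}\mathbf D+\mathbf A$, so that $\rho=1$. Almost every choice of $l$ exponents has $\rho=l-1$.

Interpolatory model reduction [2] projects (1.1) onto the span of snapshots $\mathcal K(\sigma_k)^{-1}\mathbf B$. For first-order systems, any $n$ distinct points yield the whole reachable subspace [1]. The DROP algorithm of [3] rests on an extension of this fact [3, Theorem 3.4], in which the number of points is governed by an assumed bound $n_z$ on the imaginary zeros of the functions $\mathbf w^T\mathcal K(s)^{-1}\mathbf B\mathbf z$. The size of $n_z$ is left undetermined there, and experiments are reported in which $n$ points suffice [3, Remark 3.2]. Later work selects the points adaptively [11]. For the systems (1.1), Descartes' rule bounds the number of zeros by $O(n^\rho)$. On the other hand, there are only $O(n^2)$ matrix entries with which to place zeros, so one might expect a much better bound.

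We show that the exponent cannot be improved. Let $N_{\mathcal A}(n)$ be the least number of arbitrarily placed positive frequencies that always yields the reachable subspace. For every $\mathcal A$, there is a constant $c$ such that, for all large $n$,

$$n^\rho\,2^{-c\sqrt{\log n}}\;\le\;N_{\mathcal A}(n)\;\le\;c\,n^\rho. \tag{1.2}$$

In particular, no polynomial in $n$ and $l$ bounds this number for all structures. The lower bound uses a frequency range that grows with $n$.

The closest earlier work concerns parametric shortest paths. Carstensen [4] found graphs with $n$ vertices whose shortest path cost has $n^{\Omega(\log n)}$ linear pieces. Mulmuley and Shah [9] achieved this with weights of $O(\log^3n)$ bits, and Gajjar and Radhakrishnan [5] extended their result to planar graphs. From these papers, we take the idea of reading a parameter digit by digit, using a graph, a reversed copy and a link with quadratic weights. The passage from linear pieces to real zeros through dominant monomials is classical. Related questions on Newton polygons are studied in [7, 8].

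The estimates in [5] give $q^J$ pieces with coefficients of size $q^{O(J^2)}$. This is too wasteful for (1.2), which requires almost as many pieces as there are available slopes. Our contribution is a recursion that achieves this, with slopes drawn from any prescribed sumset.

The paper is arranged as follows. Section 2 contains the upper bound. In Section 3, we construct short matrix products with many positive zeros, and in Section 4, we turn them into systems and prove (1.2). Section 5 treats examples, including time-delay systems. We use the following notation.

- $\mathrm i$ is the imaginary unit, and $\log$ is the logarithm to base $2$.
- $h\mathcal A$ is the set of sums of $h$ elements of $\mathcal A$, with repetition, and $0\mathcal A=\{0\}$. The set of differences of elements of $P$ is $P-P$.
- $I_j=\{0,1,\dots,2^j-1\}$, and $\mathbf M[b,b']$ is the $(b,b')$ entry of $\mathbf M$.

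## 2. Preliminary Work

Following [3], the *reachable subspace* $\mathcal V_R\subseteq\mathbb C^n$ is spanned by the columns of $\mathcal K(s)^{-1}\mathbf B$, for all nonzero $s\in\mathrm i\mathbb R$ at which $\mathcal K(s)$ is invertible. The *observable subspace* $\mathcal W_O$ is defined in the same way from $\mathcal K(s)^{-T}\mathbf C^T$. For distinct points $\sigma_1,\dots,\sigma_N$ at which $\mathcal K$ is invertible, we set

$$\begin{aligned}\mathbf V&=\begin{bmatrix}\mathcal K(\sigma_1)^{-1}\mathbf B&\cdots&\mathcal K(\sigma_N)^{-1}\mathbf B\end{bmatrix},\\ \mathbf W&=\begin{bmatrix}\mathcal K(\sigma_1)^{-T}\mathbf C^T&\cdots&\mathcal K(\sigma_N)^{-T}\mathbf C^T\end{bmatrix}.\end{aligned} \tag{2.1}$$

**Definition 2.1.** $N_{\mathcal A}(n)$ is the least $N$ such that $\operatorname{range}\mathbf V=\mathcal V_R$ for every system (1.1) of order at most $n$ and all distinct points $\sigma_k=\mathrm i\omega_k$, $\omega_k>0$, $k=1,\dots,N$, at which $\mathcal K$ is invertible.

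We recall a classical bound [10, Part V, Problem 75]. A nonzero function $\sum_{k=1}^Dp_k(t)e^{\beta_kt}$, with real $\beta_k$ and real polynomials $p_k$ of degree less than $d$, has at most $dD-1$ real zeros. Taking real or imaginary parts extends this to complex $p_k$. The case $d=1$ is Descartes' bound: a nonzero combination of $D$ real powers of $x$ has at most $D-1$ positive zeros.

**Proposition 2.2.** We have $N_{\mathcal A}(n)\le|(n-1)\mathcal A|$. Moreover, $|h\mathcal A|$ is nondecreasing in $h$, and there is a constant $c_0$, depending only on $\mathcal A$, with

$$\binom{h+\rho}{\rho}\le|h\mathcal A|\le c_0h^\rho\qquad(h\ge1). \tag{2.2}$$

*Proof.* Monotonicity follows from $h\mathcal A+\alpha_1\subseteq(h+1)\mathcal A$. Suppose that $\operatorname{range}\mathbf V\ne\mathcal V_R$ for a system of order $n$. Then there are $\mathbf w\in\mathbb C^n$ and a column $\mathbf b$ of $\mathbf B$ such that

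$$\mathbf w^T\operatorname{adj}(\mathcal K(s))\,\mathbf b=\sum_{\beta\in(n-1)\mathcal A}a_\beta s^\beta \tag{2.3}$$

vanishes at all $\sigma_k$ but not identically. Since $(\mathrm i\omega)^\beta=e^{\mathrm i\pi\beta/2}\omega^\beta$, Descartes' bound gives $N<|(n-1)\mathcal A|$.

For the lower bound in (2.2), choose $\rho$ exponents whose differences from $\alpha_1$ are rationally independent. Distinct multisets of $h$ elements, drawn from these exponents and $\alpha_1$, have distinct sums. For the upper bound, note that the differences $\alpha_i-\alpha_1$ generate a group isomorphic to $\mathbb Z^\rho$, in which the elements of $h\mathcal A-h\alpha_1$ have coordinates of size $O(h)$. ∎

This proof treats (2.3) as an arbitrary combination of powers and ignores that it comes from matrices of size $n$. We now show that little is lost in doing so.

## 3. Sumsets, Cascades and Positive Zeros

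### 3.1. Background on Cascades

A *cascade* over $\mathcal A$ is a scalar product of matrices

$$F(x)=\mathbf L_1(x)\cdots\mathbf L_q(x),\qquad \mathbf L_k(x)=\sum_{i=1}^lx^{\alpha_i}\mathbf L_{k,i},\quad\mathbf L_{k,i}\in\mathbb R^{w_{k-1}\times w_k},$$

with $w_0=w_q=1$. Its *size* is $\nu=w_1+\dots+w_q$. Sizes add when cascades are multiplied, and the substitution $x\mapsto ax$ with $a>0$ preserves the size.

Cascades are algebraic branching programs, and they have the following standard realization, cf. [12]. Let $\mathcal N$ be the matrix with block rows and columns $0,\dots,q$ that has $\mathbf L_k$ in position $(k-1,k)$ and zeros elsewhere. For a scalar function $\kappa$, put

$$\mathcal K=\kappa\mathbf I-\mathcal N,\qquad\mathbf B=\mathbf e_{\nu+1},\qquad\mathbf C=\mathbf e_1^T. \tag{3.1}$$

This realization has order $\nu+1$, and $\det\mathcal K=\kappa^{\nu+1}$. Since $\mathcal K^{-1}=\sum_{k=0}^q\kappa^{-k-1}\mathcal N^k$, the blocks of the snapshots are

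$$(\mathcal K^{-1}\mathbf B)_k=\kappa^{k-q-1}\mathbf L_{k+1}\cdots\mathbf L_q,\qquad(\mathbf C\mathcal K^{-1})_k=\kappa^{-k-1}\mathbf L_1\cdots\mathbf L_k. \tag{3.2}$$

In particular, the transfer function is $F/\kappa^{q+1}$.

### 3.2. Separated Scales in a Finite Set

Throughout this section, we fix

$$\gamma_1=1,\qquad\gamma_{j+1}=2^{j+4}\gamma_j=2^{j(j+9)/2}.$$

Our construction needs positive exponents $\delta_0,\dots,\delta_J$ with

$$\delta_j\ge2^{j+4}\delta_{j-1}\qquad(j=1,\dots,J). \tag{3.3}$$

The following lemma provides them without any Diophantine assumption.

**Lemma 3.1.** Let $J\geq0$, and let $P\subset\mathbb R$ be finite with $|P|>\gamma_{J+1}$. Then $P-P$ contains positive numbers $\delta_0,\dots,\delta_J$ satisfying (3.3).

*Proof.* Let $g(t)$ be the largest cardinality of a subset of $P$ of diameter less than $t$. Splitting a half-open interval into $R$ equal parts shows that $g(Rt)\le Rg(t)$ for every positive integer $R$.

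Let $\delta_0$ be the least positive element of $P-P$, so that $g(\delta_0)=1=\gamma_1$. Suppose that $j\le J$ and $g(\delta_{j-1})\le\gamma_j$. For $t=2^{j+4}\delta_{j-1}$, we get $g(t)\le\gamma_{j+1}<|P|$. Hence, $P$ has diameter at least $t$, and we let $\delta_j$ be the least element of $P-P$ that is at least $t$. Diameters of subsets of $P$ belong to $P-P$, so none lies in $[t,\delta_j)$. Therefore $g(\delta_j)=g(t)\le\gamma_{j+1}$, and the induction continues. ∎

### 3.3. Extraction of Digits

To motivate the construction, consider for large $\theta$ the sum

$$\sum_r x^{\delta_1r}\theta^{-\delta_1r^2/2}\left((x/\theta^r)^{\delta_0}-1\right).$$

Near $x=\theta^r$, the weights select the $r$th term, whose last factor changes sign. This sum spends one term on each zero. We will instead select one digit of $\log_\theta x$ at a time, and each new digit will only double the length of a matrix product.

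Fix positive $\delta_0,\dots,\delta_J$ satisfying (3.3), and let $\theta>1$. For $\varepsilon\in\mathbb R$ and $j=J+1,\dots,1$, we define matrices $\mathbf M_j^\varepsilon(x)$ with rows indexed by $I_j$ and columns indexed by $I_{j+1}$. We start from

$$\mathbf M_{J+1}^\varepsilon(x)=\begin{bmatrix}\boldsymbol\Delta(x^\varepsilon)&\mathbf 0\end{bmatrix},\qquad\boldsymbol\Delta(y)=\operatorname{diag}(y^b)_{b\in I_{J+1}}.$$

For $j\le J$, we set

$$\mathbf M_j^\varepsilon[b,b']=\theta^{\varepsilon\gamma_j(b^2-b'^2)/2}\sum_{u,v\in I_{j+2}}\mathbf M_{j+1}^{\varepsilon-\delta_j}[b,u]\;\theta^{-(\delta_j-\varepsilon)\gamma_j(v-u)^2/2}\;\mathbf M_{j+1}^{\delta_j}[b',v]. \tag{3.4}$$

In matrix form, this reads

$$\mathbf M_j^\varepsilon(x)=\mathbf P\,\mathbf M_{j+1}^{\varepsilon-\delta_j}(x)\,\mathbf T\,\mathbf M_{j+1}^{\delta_j}(x)^T\,\mathbf P', \tag{3.5}$$

where $\mathbf P,\mathbf T,\mathbf P'$ do not depend on $x$ and their nonzero entries are powers of $\theta$.

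Next, fix digits $r_j\in I_j$ for $j=1,\dots,J$, and let $|\lambda_1|\le1/8$. We define

$$\lambda_{j+1}=\lambda_j+r_j\gamma_j,\qquad\lambda=\lambda_{J+1},$$

$$c_{J+1}=0,\qquad c_j=2c_{j+1}+\delta_j\left(r_j\lambda_j+\tfrac12\gamma_jr_j^2\right). \tag{3.6}$$

By induction, $|\lambda_j|\le\gamma_j/8$ for all $j$. For uniform notation, we also put $r_{J+1}=0$ and $\delta_{J+1}=2^{J+5}\delta_J$.

**Lemma 3.2.** Let $1\le j\le J+1$ and $|\varepsilon|\le2\delta_{j-1}$. For $b\in I_j$ and $b'\in I_{j+1}$, write $z=b'-b-r_j$. As $\theta\to\infty$, uniformly in $\lambda_1$,

$$\theta^{-c_j-\varepsilon b\lambda_j}\,\mathbf M_j^\varepsilon(\theta^\lambda)[b,b']=\begin{cases}1+o(1),&z=0,\\ O\big(\theta^{-\delta_j\gamma_j|z|/4}\big),&z\ne0.\end{cases}$$

*Proof.* We use downward induction on $j$. For $j=J+1$, the left-hand side equals $1$ if $z=0$ and $0$ otherwise.

Let $j\le J$, and put $r=b'-b$, so that $|r|<2^{j+1}$. By (3.3), we have $0<\delta_j-\varepsilon\le2\delta_j$. Hence, the induction hypothesis applies to both matrices on the right of (3.4). We write the summation indices as

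$$u=b+r_{j+1}+y,\qquad v=b'+r_{j+1}+y'.$$

The term $y=y'=0$ occurs in the sum, because $b,b',r_{j+1}\in I_{j+1}$. Including the prefactor, it equals $\theta^E(1+o(1))$, where

$$\begin{aligned}E&=2c_{j+1}+(\varepsilon-\delta_j)b\lambda_{j+1}+\delta_jb'\lambda_{j+1}-\tfrac12(\delta_j-\varepsilon)\gamma_jr^2-\tfrac12\varepsilon\gamma_j(2br+r^2)\\&=2c_{j+1}+\varepsilon b(\lambda_{j+1}-\gamma_jr)+\delta_j\left(r\lambda_{j+1}-\tfrac12\gamma_jr^2\right).\end{aligned}$$

Now consider a term with $Y=|y|+|y'|\ge1$, and compare its exponent with $E$. The two matrix entries lower the exponent by at least

$$\tfrac14\delta_{j+1}\gamma_{j+1}Y\ge2^{2j+7}\delta_j\gamma_jY.$$

Since $(v-u)^2\ge r^2-2|r|Y$, the factor between them raises it by at most

$$(\delta_j-\varepsilon)\gamma_j|r|Y\le2^{j+2}\delta_j\gamma_jY.$$

Thus, each such term is $o(\theta^E)$. The number of terms does not depend on $\theta$, and so $\mathbf M_j^\varepsilon(\theta^\lambda)[b,b']=\theta^E(1+o(1))$.

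Finally, substituting $r=r_j+z$ and $\lambda_{j+1}=\lambda_j+r_j\gamma_j$ gives

$$E=c_j+\varepsilon b\lambda_j+z(\delta_j\lambda_j-\varepsilon b\gamma_j)-\tfrac12\delta_j\gamma_jz^2.$$

This settles the case $z=0$. Moreover, $|\lambda_j|\le\gamma_j/8$ and $|\varepsilon b|\le2^{j+1}\delta_{j-1}\le\delta_j/8$. For an integer $z\ne0$, the last two terms therefore sum to at most

$$\delta_j\gamma_j\left(\tfrac14|z|-\tfrac12z^2\right)\le-\tfrac14\delta_j\gamma_j|z|.$$

All estimates are uniform in $\lambda_1$. ∎

In words, $\mathbf M_j^\varepsilon$ shifts the index $b$ by the digit $r_j$. It also multiplies by $\theta^{\varepsilon b\lambda_j}$, which passes the remainder $\lambda_j$ on to the next level.

### 3.4. Attaining Descartes' Bound

For $h\geq1$, we abbreviate

$$n_h=h\cdot2^{14\sqrt{\log|h\mathcal A|}}.$$

For fixed $\mathcal A$, we have $n_h=h^{1+o(1)}$ by (2.2).

**Theorem 3.3.** Let $h\ge1$, $D=|h\mathcal A|$ and $0<\eta<1$. For every sufficiently large $\theta$, there is a cascade $F\not\equiv0$ over $\mathcal A$ of size at most $n_h/8$ with zeros $1<\omega_1<\dots<\omega_D$ satisfying

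$$|\omega_k/\theta^k-1|<\eta\qquad(k=1,\dots,D). \tag{3.7}$$

*Proof.* Since $D\ge2$, there is $J\ge0$ with $\gamma_{J+1}<D\le\gamma_{J+2}$. We take $\delta_0,\dots,\delta_J$ from Lemma 3.1 with $P=h\mathcal A$, and define

$$f(x)=\sum_{b'\in I_2}\left(\mathbf M_1^{\delta_0}(x)[1,b']-\mathbf M_1^{\delta_0}(x)[0,b']\right),\qquad S=\Big\{\sum_{j=1}^Jr_j\gamma_j:r_j\in I_j\Big\}.$$

*Zeros of $f$.* Let $k\in S$ and $y=1\pm\eta$. For large $\theta$, the number $\lambda_1=\log_\theta y$ lies in $[-1/8,1/8]$, and Lemma 3.2 yields

$$f(\theta^ky)=\theta^{c_1}\left(y^{\delta_0}-1+o(1)\right).$$

Hence, for all large $\theta$ and every $k\in S$, the function $f$ changes sign between $(1-\eta)\theta^k$ and $(1+\eta)\theta^k$.

*Size of $f$.* By (3.5), $f$ is a product of constant matrices and $2^J$ diagonal matrices $\boldsymbol\Delta(x^\varepsilon)$ of dimension $w=2^{J+1}$. Each $\varepsilon$ that occurs is a sum of at most $J+1$ numbers $\pm\delta_j$. The set $P-P$ is symmetric and contains $0$, so we can write $\varepsilon=\beta-\beta'$ with $\beta,\beta'\in h'\mathcal A$, where $h'=(J+1)h$. Then

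$$x^{(w-1)\beta'}\boldsymbol\Delta(x^\varepsilon)=\operatorname{diag}\left(x^{b\beta+(w-1-b)\beta'}\right)_{b\in I_{J+1}}.$$

Every exponent on the right is a sum of exactly $(w-1)h'$ elements of $\mathcal A$. Thus, this matrix is a product of $(w-1)h'$ diagonal matrices with diagonal entries among the $x^{\alpha_i}$. We absorb the constant matrices into neighboring factors. This shows that $f$, multiplied by a suitable power of $x$, is a cascade $\tilde f$ of size at most

$$2^Jw^2h'\le2^{4J+2}h.$$

*Filling the grid.* Let

$$U=\Big\{\sum_{j=1}^J2^ju_j\gamma_j+u\gamma_{J+1}:\ u_j\in I_4,\ u\in I_{J+5}\Big\},\qquad|U|=2^{5J+5}.$$

The numbers $r_j+2^ju_j$ run through $I_{j+4}$, so $S+U=\{0,\dots,\gamma_{J+2}-1\}$. Consequently,

$$F(x)=\prod_{t\in U}\tilde f(\theta^{-t-1}x)$$

has zeros satisfying (3.7). They increase with $k$ and exceed $1$ once $\theta>(1+\eta)/(1-\eta)$. As a product of nonzero analytic functions, $F$ is not identically zero. Its size is at most $2^{9J+7}h$.

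From $J(J+9)<2\log D$ and $\log D\ge1$, we obtain $J+1\le\sqrt{2\log D}$. Therefore

$$9J+10\le(9\sqrt2+1)\sqrt{\log D}\le14\sqrt{\log D},$$

which is the asserted bound on the size. ∎

To pass from $h$ to a given order $n$, we choose $h=\lfloor n\,2^{-14\sqrt{\log|n\mathcal A|}}\rfloor$. By Proposition 2.2, for all large $n$,

$$h\ge1,\qquad n_h\le n,\qquad|h\mathcal A|\ge\frac{(h+1)^\rho}{\rho!}\ge n^\rho2^{-c\sqrt{\log n}}, \tag{3.8}$$

where $c$ depends only on $\mathcal A$.

**Corollary 3.4.** Let $Z_{\mathcal A}(n)$ be the largest number of distinct positive zeros of a function $\det(\sum_ix^{\alpha_i}\mathbf A_i)\not\equiv0$ with real matrices of dimension at most $n$. Then, for every $h\geq1$,

$$Z_{\mathcal A}(h)<|h\mathcal A|\le Z_{\mathcal A}(\lfloor n_h\rfloor).$$

In particular, $Z_{\mathcal A}(n)=n^{\rho-o(1)}$ for fixed $\mathcal A$.

*Proof.* The first inequality is Descartes' bound. For the second, apply (3.1) to the cascade of Theorem 3.3 with $\kappa=x^{\alpha_1}$, and delete the last row and the first column of $\mathcal K$. By Cramer's rule, the resulting determinant is $\pm F$ times a power of $x$. The last claim follows from (2.2) and (3.8). ∎

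### 3.5. Note on Parametric Shortest Paths

Lemma 3.2 also improves the bit length $O(\log^3n)$ of [9].

**Corollary 3.5.** There are directed acyclic graphs with $n$ vertices and edge costs $a_e\lambda+b_e$, where $a_e,b_e$ are integers of $O(\log^2n)$ bits, such that the cost of a shortest source–sink path has $n^{\Omega(\log n)}$ linear pieces. This is impossible with integers of $o(\log^2n)$ bits.

*Proof.* Take $\delta_j=\gamma_{j+1}$, which satisfies (3.3). By (3.5), $\mathbf M_1^0(\theta^\lambda)$ is a product of $2^{J+2}-3$ matrices with at most $2^{J+2}$ rows and columns. Their nonzero entries have the form $\theta^{a\lambda+b}$, where $a$ and $2b$ are integers of modulus $2^{O(J^2)}$.

We regard each factor as a layer of edges with weights $a\lambda+b$. Row $0$ is the source, and the last layer is joined to a sink by edges of weight zero. This graph has at most $4^{J+2}$ vertices.

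The sum of $\theta^{\text{weight}}$ over all source–sink paths is the sum of row $0$ of $\mathbf M_1^0(\theta^\lambda)$. For $\lambda$ as in Lemma 3.2, it equals $\theta^{c_1}(1+o(1))$, so the largest path weight is $c_1$. By (3.6), for fixed digits, $c_1$ is affine in $\lambda$ with slope $\sum_j2^{j-1}\delta_jr_j$. These slopes are distinct for distinct digit strings, because $r_j<2^j$ and $\delta_{j+1}>2^j\delta_j$. Hence, there are at least $2^{J(J+1)/2}$ pieces. It remains to multiply the weights by $-2$, take $J=\lfloor\frac12\log n\rfloor-2$, and add isolated vertices.

Conversely, with integers of $\beta$ bits, the path costs have at most $2^{\beta+1}n$ different slopes. ∎

## 4. Lower Bounds for the Model Reduction Algorithm

DROP [3, Algorithm 4.1] computes singular value decompositions of the matrices $\mathbf W^T\mathbf A_i\mathbf V$, arranged in a block row and in a block column. It then compresses $\mathbf W^T\mathbf A_i\mathbf V$, $\mathbf W^T\mathbf B$ and $\mathbf C\mathbf V$ with the leading singular vectors. We now construct nonzero systems for which all these data vanish.

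**Theorem 4.1.** Let $h\ge1$, $D=|h\mathcal A|$ and $0<\eta<1$. For every sufficiently large $\theta$, there are distinct frequencies $\omega_1,\dots,\omega_D$ satisfying (3.7) and a real single-input single-output system (1.1) of order at most $n_h$ with the following properties.

(a) $\mathbf H\not\equiv0$, and $\mathcal K$ is invertible at the $2D$ points $\pm\mathrm i\omega_k$.

(b) The matrices (2.1) formed at these points satisfy

$$\mathbf C\mathbf V=0,\qquad\mathbf W^T\mathbf B=0,\qquad\mathbf W^T\mathbf A_i\mathbf V=0\quad(i=1,\dots,l).$$

In particular, $\operatorname{range}\mathbf V\ne\mathcal V_R$ and $\operatorname{range}\mathbf W\ne\mathcal W_O$.

(c) If $\alpha_1=0$ and $\alpha_l<2$, then the system is stable and strictly proper, in the sense that $(1+|s|^{\alpha_l})\|\mathcal K(s)^{-1}\|$ is bounded for $\operatorname{Re}s\ge0$.

*Proof.* Let $F(x)=\sum_\beta a_\beta x^\beta$ be the cascade of Theorem 3.3, and let $\nu\le n_h/8$ be its size. We first move its zeros to the imaginary axis while keeping the coefficients real.

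Let $\mathbf Q(\varphi)$ be the $2\times2$ rotation by $\varphi$, and replace each coefficient $\mathbf L_{k,i}$ by $\mathbf L_{k,i}\otimes\mathbf Q(\pi\alpha_i/2)$. The product of the new factors is

$$\boldsymbol\Phi(s)=\sum_\beta a_\beta s^\beta\,\mathbf Q(\pi\beta/2).$$

Put $F_\pm(s)=\sum_\beta a_\beta e^{\pm\mathrm i\pi\beta/2}s^\beta$. Then

$$G(s):=\mathbf e_1^T\boldsymbol\Phi(s)\boldsymbol\Phi(s)^T\mathbf e_1=F_+(s)F_-(s)$$

is a cascade of size $4\nu-1$. Since $F_\mp(\pm\mathrm i\omega)=F(\omega)$ for $\omega>0$, we have $G(\pm\mathrm i\omega_k)=0$. Both $F_+$ and $F_-$ are nonzero analytic functions on the slit plane, so $G\not\equiv0$.

Let $q$ be the number of factors of $G$. We apply (3.1) to the cascade $G\cdot G$, which has $2q$ factors, with $\kappa(s)=s^{\alpha_1}+s^{\alpha_l}$. This gives a system (1.1) of order $8\nu-1$ with $\mathbf H=G^2/\kappa^{2q+1}$. As $\kappa(s)\ne0$ for $|s|>1$, part (a) follows.

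By (3.2), the blocks $0,\dots,q$ of $\mathcal K^{-1}\mathbf B$ contain the scalar factor $G$, and so do the blocks $q,\dots,2q$ of $\mathbf C\mathcal K^{-1}$. Hence, $\mathbf V$ is supported on the blocks $q+1,\dots,2q$, and $\mathbf W$ on the blocks $0,\dots,q-1$. Each $\mathbf A_i$ is block bidiagonal, which gives the identities in (b). If $\operatorname{range}\mathbf V=\mathcal V_R$, then $\mathbf C\mathbf V=0$ would force $\mathbf H\equiv0$. The same argument applies to $\mathbf W$.

Under the assumptions of (c), we have $|\kappa(s)|\ge\cos(\pi\alpha_l/4)(1+|s|^{\alpha_l})$ for $\operatorname{Re}s\ge0$. Thus, $\mathcal N/\kappa$ is bounded there, and the claim follows from $\mathcal K^{-1}=\kappa^{-1}\sum_{k=0}^{2q}(\mathcal N/\kappa)^k$. ∎

**Corollary 4.2.** For every fixed $\mathcal A$, the bounds (1.2) hold for all large $n$. They remain valid if the conjugate of each point is also used.

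*Proof.* Combine Proposition 2.2, Theorem 4.1 and (3.8). ∎

Consequently, the worst case of the number $n_z$ in [3, Assumption 3.1] is also $n^{\rho-o(1)}$. Here, we count distinct nonzero imaginary zeros of functions that do not vanish identically.

**Remark 4.3.** The data in (b) add when systems are connected in parallel. We may therefore attach the system of Theorem 4.1, with any gain, to any single-input single-output system of the same structure whose $\mathcal K$ is invertible at these points. The transfer function changes by an arbitrarily large amount. The singular values and the reduced system computed by DROP at these points do not change.

The frequencies in Theorem 4.1 are close to, but need not lie on, a logarithmic grid, and their range is very wide. For comparison, we record what happens for well-chosen points in a fixed band. Part (a) is a standard dimension argument for test sets, cf. [6].

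**Proposition 4.4.** Let $\rho\ge2$ and $n\geq2$, and let $\Omega\subset(0,\infty)$ be an interval of positive length.

(a) There are $ln^2+2n+1$ frequencies in $\Omega$ that yield $\operatorname{range}\mathbf V=\mathcal V_R$ for every system (1.1) of order $n$ whose $\mathcal K$ is invertible at the corresponding points.

(b) Every set of fewer than $\frac12\lfloor n/2\rfloor^2$ positive frequencies fails for some such system of order at most $n$.

*Proof.* (a) Let $p_\xi$ denote the function (2.3) for $\xi=(\mathbf A_1,\dots,\mathbf A_l,\mathbf b,\mathbf w)\in\mathbb C^{ln^2+2n}$. The set $Y_0=\{\xi:p_\xi\not\equiv0\}$ is Zariski open. Given $Y_{k-1}$, pick one $\xi$ in each of its finitely many irreducible components. By Descartes' bound, there is a new $\omega_k\in\Omega$ with $p_\xi(\mathrm i\omega_k)\neq0$ for all these $\xi$. Then $Y_k=\{\xi\in Y_{k-1}:p_\xi(\mathrm i\omega_k)=0\}$ is empty or has smaller dimension. After $ln^2+2n+1$ steps it is empty, and we conclude as in Proposition 2.2.

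(b) Choose $\alpha,\alpha',\alpha''\in\mathcal A$ with $\alpha'-\alpha$ and $\alpha''-\alpha$ rationally independent. Let $\mathbf S$ be the lower shift matrix of dimension $d=\lfloor n/2\rfloor$, and let $\mathbf X\in\mathbb R^{d\times d}$. We set

$$\mathcal K(s)=\begin{bmatrix}s^\alpha\mathbf I-s^{\alpha'}\mathbf S^T&-s^\alpha\mathbf X\\\mathbf 0&s^\alpha\mathbf I-s^{\alpha''}\mathbf S\end{bmatrix},\qquad\mathbf B=\mathbf e_{d+1}.$$

This matrix is invertible for $s\neq0$, and the first entry of $\mathcal K(s)^{-1}\mathbf B$ is

$$s^{-\alpha}\sum_{a,b=0}^{d-1}\mathbf X[a,b]\,s^{a(\alpha'-\alpha)+b(\alpha''-\alpha)}.$$

The exponents are distinct, so this function is nonzero whenever $\mathbf X\neq0$. Its vanishing at $N$ points imposes $2N$ real homogeneous linear conditions on $\mathbf X$. These have a nonzero solution if $2N<d^2$. ∎

For $\rho\ge3$, there are thus three different answers. If the points are chosen for a given system, $n$ suffice, since $\dim\mathcal V_R\leq n$. If they are chosen well but before the system is known, $\Theta(n^2)$ are needed. If they are arbitrary, as in [3, Theorem 3.4], then $n^{\rho-o(1)}$ are needed.

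## 5. Examples

### 5.1. Commensurate and Incommensurate Orders

The electromagnetic model of the introduction has $\mathcal A=\{-\frac12,0,2\}$. Its input matrix carries a scalar factor $\sqrt s$, which does not affect the subspaces. The set $h\mathcal A$ consists of multiples of $\frac12$ in $[-h/2,2h]$. Hence, any $5n-4$ distinct positive frequencies at which $\mathcal K$ is invertible yield the reachable subspace.

In contrast, $\mathcal A=\{0,1,\sqrt2,\sqrt3\}$ has $\rho=3$. Any $\binom{n+2}{3}$ such frequencies suffice, and $n^{3-o(1)}$ can fail for a stable system. Yet $\mathcal K$ has only $4n^2$ coefficients.

### 5.2. Time-Delay Systems

Next, we consider

$$\mathcal K(s)=s\mathbf I-\mathbf A_0-\sum_{i=1}^de^{-\tau_is}\mathbf A_i$$

with $d\geq1$ fixed positive delays whose rational span has dimension $\rho$. On the imaginary axis, no finite number of arbitrary points suffices. Indeed, for

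$$\mathcal K(s)=\begin{bmatrix}s+1&e^{-\tau_1s}-1\\0&s+1\end{bmatrix},\qquad\mathbf B=\mathbf e_2,$$

the first entry of $\mathcal K(s)^{-1}\mathbf B$ vanishes on $2\pi\mathrm i\mathbb Z/\tau_1$ but not identically. For real points, our construction applies.

**Corollary 5.1.** For these delay systems, define the number of points as in Definition 2.1, but with positive real $\sigma_k$. This number is at least $n^{\rho-o(1)}$ and at most $O(n^{\rho+1})$. The lower bound holds already for systems whose only characteristic root is $-1$.

*Proof.* By analytic continuation, snapshots at real points lie in $\mathcal V_R$. Let $\mathcal A=\{0,-\tau_1,\dots,-\tau_d\}$, which has rational rank $\rho$. The left-hand side of (2.3) now has the form $\sum_{\beta\in(n-1)\mathcal A}p_\beta(s)e^{\beta s}$ with $\deg p_\beta<n$. Unless it vanishes identically, it has fewer than $n\,|(n-1)\mathcal A|$ real zeros. This proves the upper bound.

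For the lower bound, apply (3.1) to the cascade of Theorem 3.3, with $x^{\alpha}$ replaced by $e^{\alpha s}$ and with $\kappa=s+1$. The transfer function is nonzero and vanishes at the points $\ln\omega_k>0$. Thus, $\mathbf C$ annihilates $\operatorname{range}\mathbf V$ but not $\mathcal V_R$, and (3.8) completes the proof. ∎

## 6. Conclusions

For every fixed fractional-order structure, we have determined how many arbitrary frequencies guarantee the reachable subspace, up to a factor $n^{o(1)}$. The exponent is the rational rank of the structure, so the guarantee behind dominant subspace reduction cannot be improved by any power of $n$ over Descartes' bound. This is an asymptotic worst-case statement with large constants, and it is consistent with the experiments in [3].

Three questions remain open. Firstly, we do not know whether the factor $2^{-c\sqrt{\log n}}$ in (1.2) can be removed. Secondly, for arbitrary points in a fixed compact band and $\rho\ge3$, our bounds are only $\Omega(n^2)$ and $O(n^\rho)$. Finally, Corollary 5.1 leaves a gap of a factor $n^{1+o(1)}$ for time-delay systems.
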